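\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\def\R{\mathbb{R}}
\def\T{\mathbb{T}}
\def\Z{\mathbb{Z}}

\title{Totally Geodesic Submanifolds of Polyspheres}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}
Principal symmetric space analysis, due to Marsland, McLachlan, and Curry \cite{MMC}, extends Principal Components Analysis by fitting nested totally geodesic submanifolds to data on a symmetric space. For data on the polysphere $(S^2)^n$, the method rests on two facts:
\begin{enumerate}
\item each approximating submanifold is itself a product of 2-spheres and circles; and
\item one descends from such a submanifold to a smaller one by restricting a torus to a subtorus, coupling two spheres, or restricting a sphere to a great circle.
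\end{enumerate}
These make up \cite[Theorem 3]{MMC}. The argument there puts the subspaces of $\R^2\oplus\R^2$ into normal form, tests each form by computing triple brackets of matrices, and then sketches the passage to $n$ factors. Our purpose is to give a short and complete proof.

Other routes to the result are known. Kollross \cite{kollross}, following Dynkin's treatment of maximal subalgebras of semisimple Lie algebras, showed that a maximal totally geodesic submanifold of a reducible symmetric space either restricts one factor or identifies two. Rodr\'iguez-V\'azquez \cite{RV} classified the totally geodesic submanifolds of all products of rank one symmetric spaces. His proof passes to the noncompact dual, splits the submanifold into irreducible factors, applies Schur's lemma to their isotropy representations, and then determines how the factors fit together. Both results cover many more spaces than we do. Products of two space forms are treated in \cite[Corollary 3]{MT} and, in an elementary way, by Chen, Liu, and Yang \cite[Proposition 3.2]{CLY}, who split the tangent space into three pieces and evaluate the curvature tensor on vectors chosen from them.

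The proof given here does not decompose the submanifold or solve any equations, and it treats all $n$ at once. The Jacobi operator of a tangent vector $y=(y_1,\dots,y_n)$ of $(S^2)^n$ has eigenvalues $0$ and $|y_1|^2,\dots,|y_n|^2$. Consider a totally geodesic submanifold that projects onto every factor. If $|y_i|=|y_j|$ throughout its tangent space, then spheres $i$ and $j$ are coupled. If this happens for no pair, then the nonzero eigenvalues are simple for generic $y$, and this forces the submanifold to be the whole polysphere. The first case of \cite{CLY} beyond reach, that of three factors, thus costs nothing more than the case of two. We claim only this argument, and not its ingredients. The alternative between a restricted factor and a coupled pair is the one found in \cite{kollross}. The eigenspaces of a generic Jacobi operator are root spaces, and their compatibility with a totally geodesic submanifold is a standard tool, used systematically by Klein \cite{klein}.

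Section \ref{sec:tg} recalls the two textbook facts that we need. Section \ref{sec:products} deals with tori and states the results for polyspheres, which are proved in the appendix. We first fix our terms.

Totally geodesic submanifolds are taken to be connected and complete. They may be injectively immersed, and are called {\em regular} if they are embedded. An {\em isomorphism}, written $\simeq$, is a diffeomorphism that takes constant speed geodesics to constant speed geodesics. Isomorphisms preserve totally geodesic submanifolds, and rescaling a factor of a product is an isomorphism. Let
\[
M_{a,b}:=(S^2)^a\times\T^b,\qquad \T^b:=\R^b/\Z^b\simeq(S^1)^b,
\]
with points $(x_1,\dots,x_a,\theta)$, where each $x_i$ is a unit vector in $\R^3$.

\begin{definition}
The {\em elementary reductions} of $M_{a,b}$ are the submanifolds given by one of the following conditions:
\begin{enumerate}
\item {\em (subtorus)} $\theta$ lies in a fixed translate of an $m$-dimensional subtorus, $0\le m<b$;
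\item {\em (coupling)} $x_j=Ax_i$, for fixed $i\ne j$ and $A\in O(3)$;
\item {\em (great circle)} $x_i$ lies on a fixed great circle, for fixed $i$.
\end{enumerate}
\end{definition}

Restricting a circle factor to a point is a case of type 1. A curve in a product is a geodesic exactly when its components are, so the elementary reductions are regular totally geodesic submanifolds, isomorphic to $M_{a,m}$, $M_{a-1,b}$, and $M_{a-1,b+1}$, respectively. Through these isomorphisms they can be reduced in turn.

\begin{definition}
Let $N'\subsetneq N$ be regular totally geodesic submanifolds. Then $N'$ is {\em maximal} in $N$ if no regular totally geodesic submanifold lies strictly between them.
\end{definition}

\section{Totally geodesic submanifolds}
\label{sec:tg}
Everything in this section can be found in \cite{KN}. Let $M$ be a complete Riemannian manifold with curvature tensor $R$. The {\em Jacobi operator} of $y\in T_oM$ is the symmetric linear map $J_y\colon x\mapsto R(x,y)y$ of $T_oM$. If $N$ is a totally geodesic submanifold through $o$ and $V=T_oN$, then
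\begin{gather}
N=\exp_o V, \label{eq:exp}\\
J_yV\subset V\quad\text{for all } y\in V. \label{eq:inv}
\end{gather}
Equation (\ref{eq:exp}) is the Hopf--Rinow theorem applied to $N$, whose geodesics are geodesics of $M$. Equation (\ref{eq:inv}) holds because covariant derivatives along $N$ of fields tangent to $N$ are again tangent to $N$.

For $M=M_{a,b}$, write $T_oM=E_1\oplus\dots\oplus E_a\oplus\R^b$, where $E_i=o_i^\perp\subset\R^3$, and let $v_i$ be the component of a vector $v$ in $E_i$. The curvature tensor of a product acts on each factor separately. Hence $J_y$ vanishes on $\R^b$, and on $E_i$ it is the Jacobi operator of the unit sphere,
\begin{equation}
\label{eq:J}
x_i\mapsto |y_i|^2x_i-(x_i\cdot y_i)\,y_i.
\end{equation}
For $y_i\ne0$, this has eigenvalue $0$ along $y_i$ and eigenvalue $|y_i|^2$ on the line orthogonal to $y_i$.

\section{Products of spheres}
\label{sec:products}
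\subsection{Tori}
The flat case is classical; we include the proof for completeness.

\begin{proposition}
\label{prop:tori}
Every totally geodesic submanifold $F$ of $\T^b$ is isomorphic to some $\T^q\times\R^r$, and $F$ is regular if and only if $r=0$. In that case $F$ is a translate of a subtorus and, unless $F=\T^b$, it lies in a translate of a subtorus of dimension $b-1$.
\end{proposition}
\begin{proof}
Translate $F$ so that it contains $0$. By (\ref{eq:exp}), it is the subgroup $U/(U\cap\Z^b)$, where $U=T_0F$. The discrete group $U\cap\Z^b$ is generated by linearly independent vectors, and extending these to a basis of $U$ gives $F\simeq\T^q\times\R^r$. If $r=0$, then $F$ is compact, hence embedded. Conversely, an embedded subgroup is locally closed, hence closed, hence compact. Finally, $r=0$ means that $U$ is spanned by integer vectors. If $U\ne\R^b$, further integer vectors can be adjoined until they span a hyperplane, whose image is the required subtorus.
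\end{proof}

\subsection{Polyspheres}
For two spheres, the result is the following list, which is \cite[Theorem 2]{MMC}.

\begin{theorem}
\label{thm:two}
Up to exchanging the factors, the proper totally geodesic submanifolds of $S^2\times S^2$ are the points, the geodesics, and
\begin{enumerate}
\item the graphs $\{(x,Ax)\colon x\in S^2\}$, where $A\in O(3)$;
\item the slices $S^2\times\{z\}$, where $z\in S^2$;
\item the tori $C'\times C$, where $C'$ and $C$ are great circles; and
\item the products $S^2\times C$, where $C$ is a great circle.
\end{enumerate}
\end{theorem}

The elementary reductions arrange the regular ones as follows, down to dimension one:
\[
S^2\times S^2\ \supset\
\begin{cases}
\ \{(x,Ax)\}\ \supset\ S^1,\\[1ex]
\ S^2\times C\ \supset\
\begin{cases}
\ S^2\times\{z\}\ \supset\ S^1,\\
\ C'\times C\ \supset\ S^1.
\end{cases}
\end{cases}
\]
The main theorem says that the same reductions suffice for any number of factors. Its proof does not use Theorem \ref{thm:two}.

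\begin{theorem}
\label{thm:main}
Let $N$ be a totally geodesic submanifold of $(S^2)^n$ or, more generally, of $M_{a,b}$.
\begin{enumerate}
\item[(i)] $N$ is isomorphic to some $(S^2)^p\times(S^1)^q\times\R^r$, and $N$ is regular if and only if $r=0$.
\item[(ii)] If $N$ is regular, then every regular totally geodesic submanifold $N'\subsetneq N$ is reached from $N$ by a finite sequence of elementary reductions.
\item[(iii)] In (ii), $N'$ is maximal in $N$ if and only if it is a coupling, a great circle reduction, or a subtorus reduction of codimension one.
\end{enumerate}
\end{theorem}

The principal symmetric space approximation of a data set in $(S^2)^n$ is a tree with root $(S^2)^n$, in which the children of a node are its locally best fitting regular totally geodesic submanifolds. Whatever the data, part (i) shows that every node is a product of 2-spheres and circles. Part (iii) shows that every edge that skips no intermediate submanifold is a single elementary reduction, and part (ii) that any other edge is a composite of them. This gives \cite[Theorem 3]{MMC}, with the conventions implicit there spelled out. The next example shows that they are needed.

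\begin{example}\rm
(i) A line of irrational slope in $C'\times C\subset S^2\times S^2$ is totally geodesic and isomorphic to $\R$. Thus a product of spheres and circles can be expected only in the regular case; such dense submanifolds are discarded in \cite[Section 5.1]{MMC} as well.
(ii) The best fitting point of $S^2\times S^2$ is not a single elementary reduction of it. Thus edges are single reductions only when, as in the diagram above, intermediate steps are not skipped.
(iii) In the chain $(S^2)^3\supset\{(x,x,z)\}\supset\{(x,x,x)\}$, the second step couples spheres of radii $\sqrt2$ and $1$. This is why we work up to isomorphism and not isometry.
\end{example}

\appendix
\section{Proofs for polyspheres}
Throughout, $N$ is a totally geodesic submanifold of $M_{a,b}$, $o$ is a point of $N$, and $V=T_oN$. Curvature enters only in the first lemma.

\begin{lemma}
\label{lem:eig}
Suppose that $V$ projects onto each $E_i$, and that there is no pair $i\ne j$ with $|v_i|=|v_j|$ for all $v\in V$. Then $V$ contains each $E_i$.
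\end{lemma}
\begin{proof}
None of the polynomials $|y_i|^2$ and $|y_i|^2-|y_j|^2$ $(i\ne j)$ vanishes identically on $V$. Hence $|y_1|,\dots,|y_a|$ are nonzero and distinct for a dense set of $y\in V$. For such $y$, by (\ref{eq:J}), the line $L\subset E_i$ orthogonal to $y_i$ is the whole eigenspace of $J_y$ with eigenvalue $|y_i|^2$.

Let $P$ be the orthogonal projection onto $V$. As $J_y$ is symmetric and preserves $V$, it commutes with $P$, so $PL\subset L$. As $V$ projects onto $E_i$, the line $L$ is not orthogonal to $V$, so $PL\ne0$. Therefore $L=PL\subset V$. The components $y_i$ of these vectors $y$ are dense in $E_i$, so the lines $L$ span $E_i$.
\end{proof}

\begin{lemma}
\label{lem:step}
Either $N$ lies in a great circle reduction or a coupling, or $N=(S^2)^a\times F$ for a totally geodesic submanifold $F$ of $\T^b$.
\end{lemma}
\begin{proof}
We use (\ref{eq:exp}) in each case. If $V$ does not project onto some $E_i$, then the components $v_i$, $v\in V$, lie on a line, and so the coordinate $x_i$ of $N$ stays on a great circle.

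Suppose that $V$ projects onto each $E_i$, and that $|v_i|=|v_j|$ on $V$ for some $i\ne j$. Then $v_i\mapsto v_j$ is a well-defined linear isometry of $E_i$ onto $E_j$. Extend it to $A\in O(3)$ by setting $Ao_i=o_j$. Then $\exp_{o_j}v_j=A\exp_{o_i}v_i$ for all $v\in V$, that is, $x_j=Ax_i$ on $N$.

In the remaining case, Lemma \ref{lem:eig} gives $V=E_1\oplus\dots\oplus E_a\oplus U$ for a subspace $U\subset\R^b$, and so $N=(S^2)^a\times\exp U$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
The submanifolds listed are totally geodesic, because geodesics of a product can be checked componentwise. Conversely, let $N$ be proper and of dimension at least 2. By Lemma \ref{lem:step}, it lies in a graph or, after exchanging the factors if necessary, in some $S^2\times C$. In the latter case the same lemma, applied to $S^2\times C\simeq M_{1,1}$, shows that $N$ is $S^2\times C$, is a slice, or lies in some $C'\times C$. If $N$ lies in a graph or in $C'\times C$, then it equals that surface by (\ref{eq:exp}).
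\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) As long as $N$ lies in a great circle reduction or a coupling of the ambient space, replace the ambient space by that reduction. Each step removes one sphere factor, so the process stops, at an embedded copy of some $M_{p,c}$. There $N=(S^2)^p\times F$ by Lemma \ref{lem:step}. Since $N$ is regular exactly when $F$ is, Proposition \ref{prop:tori} gives the claim.

(ii) If $N$ is regular, then $F$ is a translate of a subtorus, so at most one further elementary reduction reaches $N$. Thus every regular totally geodesic submanifold of any $M_{a,b}$ is reached by elementary reductions. By (i), this applies to the submanifold $N'$ of $N\simeq M_{p,q}$.

(iii) If $N'$ is maximal, then the sequence in (ii) has length one, and a subtorus reduction must have codimension one by Proposition \ref{prop:tori}. Conversely, by (\ref{eq:exp}) a proper inclusion lowers the dimension, so any $N'$ of codimension one is maximal. A submanifold strictly between $N$ and a coupling would have codimension one, and so would be a great circle or subtorus reduction. Neither of these contains a coupling, which projects onto every sphere factor and onto the torus factor.
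\end{proof}

\end{document}
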